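# Limits of Influence Optimism for Multiagent Planning: A Two-Thirds Law

Claude

*Autonomous unpublished manuscript*

## Abstract

A heuristic solution to a large factored Dec-POMDP can be certified by splitting the problem into sub-problems and bounding each under optimistic assumptions about the others. Oliehoek, Spaan and Witwicki introduced this scheme and asked whether more realistic assumptions can tighten it. This paper determines how far deterministic methods of this type can go in the worst case.

We consider nonnegative rewards and a given partition into sub-problems that influence each other through binary links. Let $N$ be the largest number of link histories relevant to one sub-problem. On every fixed network with a link, as the horizon grows, the best approximation factor of an upper bound built from separately computed summaries is $N^{2/3+o(1)}$. Under a mild condition on numerical range, $O(N\log N)$ bits per summary attain this exponent, and $\exp(N^{o(1)})$ bits cannot improve it. If the sub-problems may exchange messages, the optimal exponent on trees is $1/2$. For a single link we determine the trade-off with summary size up to a logarithmic factor. With costs in place of rewards, neither kind of method has a finite factor within $\exp(N^{o(1)})$ bits. None of these limits relies on a complexity assumption.

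## 1 Introduction

Heuristic planners for factored decentralized POMDPs (Dec-POMDPs) can handle hundreds of agents, but they do not say how good their policies are. Since even approximate planning is intractable [19], one would like an upper bound for the instance at hand against which a policy can be compared.

Oliehoek, Spaan and Witwicki [15] provide such bounds. They solve each sub-problem (SP) separately, assuming that the rest of the system exerts the most favorable influence, and add up the results. The assumed influence need not be feasible, so these *influence-optimistic* (IO) bounds can be arbitrarily loose. Their paper closes by noting that probability bounds on influences help in practice, and by asking whether more realistic optimism leads to tighter bounds.

We study this question for all methods that keep the SPs separate. Each SP may be analyzed with unlimited computation and may report any summary of limited size. Let $N$ be the largest number of link histories relevant to one SP. For nonnegative rewards we show the following.

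1. **A two-thirds guarantee.** Adding one linear constraint to entrywise probability bounds gives a global bound within a factor $\chi N^{2/3}$ of the value of an accompanying policy. Here $\chi$ measures the overlap between regions of influence. On a line with horizon $h$ it is at most $2h+1$, however many agents there are.
2. **A matching limit.** On every fixed network, no deterministic method with separately computed summaries of $\exp(N^{o(1)})$ bits has a smaller exponent. For a single link, this includes summaries of $2^{2^{o(h)}}$ bits.
3. **The value of interaction.** If the SPs exchange messages, such as prices or candidate influences, the optimal exponent on trees drops to $1/2$. On no network can it be smaller within the same budget.

The first two results are the main contribution. The exponent $1/2$ builds on known square-root sketches of convex sets [2, 11]. Applying such a sketch at both ends of a link loses a factor $N$, so those techniques alone leave the exponent for separate analysis anywhere between $1/2$ and $1$.

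Section 2 gives background and Section 3 defines the methods under study. Sections 4 and 5 construct local and global bounds, and Section 6 proves the limits. Section 7 compares the resulting factors. Sections 8 and 9 discuss related work and conclude.

## 2 Background

In a factored Dec-POMDP, a team of agents controls a finite state that consists of several factors. At each stage $t=0,\dots,h-1$, every agent selects an action on the basis of its own observation history. The value $V(\pi)$ of a joint policy $\pi$ is its expected total reward, and $V^*=\max_\pi V(\pi)$.

If the reward components are divided over SPs $c$, then $V(\pi)=\sum_c V_c(\pi)$, where $V_c$ counts only the rewards of $c$. Following [15], the *locally-optimal value* is $V_c^{LO}=\max_\pi V_c(\pi)$. Any numbers $\hat V_c\ge V_c^{LO}$ give a global bound $\hat V=\sum_c\hat V_c\ge V^*$.

Rewards are nonnegative unless stated otherwise. The *empirical approximation factor* (EAF) certified for a policy $\pi$ is then $\hat V/V(\pi)$. Whichever heuristic produced $\pi$, the EAF is at least $\hat V/V^*$. We read $0/0$ as $1$ in these ratios.

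## 3 Sub-Problems and Summaries

### 3.1 Networks of Sub-Problems

**Definition 1.** A *network* is a finite directed multigraph without loops. Its nodes are SPs and its arcs are *links*. An *instance* gives every SP $v$ a *model*, consisting of:

- its own agents and state factors, with local joint action $a_v$ and local state $x_v$;
- an initial state distribution, independent of those of the other SPs;
- for each outgoing link $e$, a bit $u_e^t$ that is a function of $(x_v^t,a_v^t)$;
- a transition model $T_v(x_v^{t+1}\mid x_v^t,a_v^t,u_{\to v}^t)$, where $u_{\to v}^t$ lists the bits on its incoming links;
- an observation model $O_v(o_v^{t+1}\mid a_v^t,x_v^{t+1})$ and a reward $R_v(x_v^t,a_v^t,x_v^{t+1})$.

Transitions and observations are sampled independently across SPs, given their arguments.

The link bits play the role of the influence sources in [15]. A source with more than two values is written in binary and uses parallel links.

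### 3.2 Cones and Profiles

Fix a *target* SP $c$, and let $d(v,c)$ be the directed distance from $v$ to $c$. The *cone* of $c$ is $\mathcal K_c=\{v:d(v,c)\le h\}$, and $n_c$ is its size. For a link $e$ into $v$, put
$$\tau_e=\max\{0,\,h-d(v,c)\}.$$
The bit $u_e^t$ is *relevant* to $c$ if $t<\tau_e$. Later bits cannot reach $c$ in time.

There are $N_c=2^{\sum_e\tau_e}$ assignments $z$ to the relevant bits, and we write $N=\max_cN_c$. Let $z|_v$ be the part of $z$ on links incident to $v$, and let $D_v$ be its number of values. Every link has two ends, so
$$\prod_{v\in\mathcal K_c}D_v=N_c^2.\tag{1}$$

**Definition 2.** Run $v\in\mathcal K_c$ on its own under a local joint policy $\pi_v$. Feed it the relevant incoming bits listed in $z|_v$, and zeros for all other incoming bits. Let $E_v$ be the event that its relevant outgoing bits agree with $z|_v$. The *profile* of $\pi_v$ for target $c$ is the table
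$$F_v(z|_v)=\Pr(E_v)\quad(v\ne c),\qquad F_c(z|_c)=\mathbf E\Big[\mathbf 1_{E_c}\sum_tR_c^t\Big].$$

Let $\mathcal F_v$ be the finite set of profiles of deterministic local policies. It depends only on the model of $v$.

**Lemma 1.** For every joint policy, $V_c(\pi)=\sum_z\prod_{v\in\mathcal K_c}F_v(z|_v)$.

*Proof.* Give each SP an independent random seed. Given its seed and policy, the outgoing bits of an SP at stage $t$ are determined by its incoming bits at earlier stages.

Suppose the stage-$t$ bit on a link from $v$ to $v'$ is relevant. Since $d(v,c)\le d(v',c)+1$, all bits entering $v$ before stage $t$ are relevant too. By induction on the stage, the relevant bits of the joint run equal $z$ if and only if all events $E_v$ occur.

All bits entering $c$ are relevant, so in that case $c$ earns the same rewards as in its separate run. Taking expectations over the independent seeds and summing over $z$ proves the lemma. ∎

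The expression in Lemma 1 is linear in each profile. Inserting any points of the convex hulls $\operatorname{conv}\mathcal F_v$ therefore gives the value obtained when each SP draws its policy at random before execution. This value is at most $V_c^{LO}$.

### 3.3 Bounding Methods

**Definition 3.** Fix a network, a horizon and a *budget* $s\ge1$.

- In an *isolated method*, each SP computes an $s$-bit summary from its own model. The bound $\hat V$ is a function of the summaries.
- In an *interactive method*, the SPs write bits on a shared board, at most $s$ each. The board determines who writes next, and each bit depends on the board and the writer's model. The bound $\hat V$ is a function of the final board.

Methods are deterministic, have unlimited computation, and must satisfy $\hat V\ge V^*$ on every instance. The *factor* of a method is the supremum of $\hat V/V^*$ over instances.

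Every isolated method is also an interactive one. Up to rounding, the scheme of [15] is an isolated method whose summary is one number. Its factor is infinite: take a link that always carries $0$, into an SP that is rewarded only for receiving $1$.

Counting bits requires a limit on numerical range. Whenever we refer to a budget, we restrict attention to instances whose nonzero profile entries have magnitude in $[2^{-N},2^N]$. This is used only for rounding in Section 4.3, and all hard instances below satisfy it.

## 4 Local Upper Bounds

Entrywise bounds say how likely an SP can make each link history. They do not say that it may be unable to make many histories likely at once. We express this with the proportionally fair point of a convex set [13].

**Lemma 2.** Let $\mathcal F\subset\mathbb R_{\ge0}^D$ be finite and nonempty, and let $w(y)=\max_{F\in\mathcal F}F(y)$. There is a *fair point* $\mu\in\operatorname{conv}\mathcal F$, positive wherever $w$ is, such that
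$$\sum_y\frac{F(y)}{\mu(y)}\le D\qquad\text{for all }F\in\mathcal F.$$
Here and below, such a quotient counts as zero when $w(y)=0$.

*Proof.* Let $\mu$ maximize $\sum_{y:w(y)>0}\ln\mu(y)$ over $\operatorname{conv}\mathcal F$. The maximum is finite, as the average of $\mathcal F$ shows. The derivative in the direction $F-\mu$ equals $\sum_{y:w(y)>0}(F(y)/\mu(y)-1)$ and cannot be positive. ∎

### 4.1 An Isolated Approach

For each cone that contains it, SP $v$ reports the tables $w_v$ and $\mu_v$ that Lemma 2 associates with $\mathcal F_v$. We are then optimistic over all tables consistent with these reports.

**Definition 4.** The *fair optimistic bound* $\hat V_c^{F}$ is the maximum of $\sum_z\prod_{v\in\mathcal K_c}G_v(z|_v)$ over tables satisfying
$$0\le G_v\le w_v,\qquad\sum_y\frac{G_v(y)}{\mu_v(y)}\le D_v.$$

The reports also determine two achievable values:
$$W_c=\max_z\prod_vw_v(z|_v),\qquad M_c=\sum_z\prod_v\mu_v(z|_v).$$
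The SPs obtain at least $W_c$ by all aiming for the maximizing history $z$. They obtain $M_c$ by drawing their policies according to their fair points.

Our analysis uses the following case of Finner's generalized Hölder inequality [10]. Let $g_1,\dots,g_m$ be nonnegative functions on a finite product set, where $g_i$ depends only on the coordinates in $S_i$. If each coordinate lies in exactly three of the $S_i$, then
$$\sum_z\prod_ig_i(z|_{S_i})^{1/3}\le\prod_i\Big(\sum_yg_i(y)\Big)^{1/3},\tag{2}$$
where $y$ ranges over the assignments to $S_i$.

**Theorem 1.** On any network with nonnegative rewards,
$$V_c^{LO}\le\hat V_c^F\le N_c^{2/3}W_c^{2/3}M_c^{1/3}\le N_c^{2/3}\max\{W_c,M_c\}\le N_c^{2/3}V_c^{LO}.$$

*Proof.* Every profile satisfies the constraints of Definition 4, which gives the first inequality. The last two hold because $W_c$ and $M_c$ are nonnegative and achievable.

For the second, take feasible tables $G_v$ and put $p(z)=\prod_vG_v(z|_v)$. Then
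$$p(z)^{1/3}=\Big(\prod_v\mu_v(z|_v)\Big)^{1/3}\prod_v\Big(\frac{G_v(z|_v)}{\mu_v(z|_v)}\Big)^{1/3}.$$
Regard the first bracket as a single function of $z$. Each relevant bit occurs in exactly three functions: that one, and the quotients at the two ends of its link. By (2) and (1),
$$\sum_zp(z)^{1/3}\le M_c^{1/3}\prod_vD_v^{1/3}=M_c^{1/3}N_c^{2/3}.\tag{3}$$
Finally, $p(z)\le W_c$ implies $p(z)\le W_c^{2/3}p(z)^{1/3}$. Summing over $z$ proves the theorem. ∎

The closed form $N_c^{2/3}W_c^{2/3}M_c^{1/3}$ is itself a valid bound with the same guarantee, so the maximization in Definition 4 is optional.

### 4.2 An Interactive Approach

We call a network a *tree* if it becomes one when directions and multiplicities of links are ignored.

**Theorem 2.** On a tree with nonnegative rewards, one pass of messages towards $c$, each containing at most $2N_c^2$ numbers, yields an achievable value $L_c$ with
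$$L_c\le V_c^{LO}\le N_c^{1/2}L_c.$$

*Proof.* We first show how to shorten a finite set $\mathcal G\subset\mathbb R_{\ge0}^D$. Its *list* $\mathcal L$ consists of its fair point $\mu$ and one maximizer of each coordinate. For $G\in\mathcal G$ and $q\ge0$, Cauchy–Schwarz gives
$$\sum_y\sqrt{G(y)q(y)}=\sum_y\sqrt{\frac{G(y)}{\mu(y)}}\sqrt{\mu(y)q(y)}\le\sqrt{D\,\langle\mu,q\rangle}.\tag{4}$$
Both $\langle\mu,q\rangle$ and every product $G(y)q(y)$ are at most $\max_{H\in\mathcal L}\langle H,q\rangle$. Hence
$$\langle G,q\rangle\le\sqrt D\,\max_{H\in\mathcal L}\langle H,q\rangle.\tag{5}$$

The cone is a subtree, which we root at $c$. Start from the maximization of the expression in Lemma 1, and process the non-root SPs with children before parents.

To process $v$, multiply a profile of $v$ by one vector from each child's list, and sum out the bits shared with the children. Let $\mathcal G_v$ be the set of all results. These vectors are indexed by the $D_v^\uparrow$ assignments to the relevant bits between $v$ and its parent. Merging $v$ with its children in this way leaves the maximum unchanged.

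Now replace $\mathcal G_v$ by its list, which is the message of $v$. The maximum cannot increase, because the list lies in $\operatorname{conv}\mathcal G_v$. Any fixed choice at the remaining SPs acts on the vector of $v$ as some $q\ge0$. By (5), the maximum therefore decreases by a factor of at most $(D_v^\uparrow)^{1/2}$.

The root computes the final maximum $L_c$. Since $\prod_{v\ne c}D_v^\uparrow=N_c$, the inequalities follow. Each listed vector comes from a distribution over the policies of its subtree, so tracing back the choices gives a randomized policy with local value $L_c$. ∎

### 4.3 Computational Complexity

**Local solves.** Maximizing a nonnegative linear function over $\mathcal F_v$ is a Dec-POMDP for the agents of $v$ alone. Its relevant incoming bits are uniformly random, and its state also records the link history and the accumulated reward. The table $w_v$ takes $D_v$ such solves.

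An approximate fair point can be found in the same way. Write $D=D_v$, fix $0<\eta\le1$, and start from the average $\mu$ of the coordinate maximizers. While some profile has $\sum_yF(y)/\mu(y)>(1+\eta)D$, replace $\mu$ by
$$\frac{\mu+\gamma F}{1+\gamma},\qquad\gamma=\frac{\eta}{(1+\eta)D}.$$
The objective of Lemma 2 increases by at least
$$\ln\Big(1+\gamma\sum_y\frac{F(y)}{\mu(y)}\Big)-D\gamma\ \ge\ \ln(1+\eta)-\frac{\eta}{1+\eta}\ \ge\ \frac{\eta^2}{8}.$$
It can increase by at most $D\ln D$ in total, since $\mu\ge w/D$ initially and $\mu\le w$ throughout. There are thus at most $8\eta^{-2}D\ln D$ updates. With $\eta=1/n_c$, using $(1+\eta)D_v$ in Definition 4 costs a factor of at most $e^{1/3}$.

**Bits.** In Theorem 1, round the nonzero entries of $w_v$ and $\mu_v$ up to powers of $1+1/n_c$. In Theorem 2, round each list and the root's value down to such powers, and multiply the final bound by $e$. Both bounds remain valid and lose a factor of at most $e$. Since $n_c\le1+\log_2N$, each number takes $O(\log N)$ bits.

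## 5 Global Upper Bounds

Let $\chi$ be the least number of colors for the SPs such that SPs of the same color have disjoint cones. No SP lies in more than $\chi$ cones. On a line, coloring by position modulo $2h+1$ shows that $\chi\le2h+1$.

**Theorem 3.** For nonnegative rewards, summing the bounds of Theorem 1 gives a bound $\hat V$ and a randomized joint policy $\pi$ with
$$V(\pi)\le V^*\le\hat V\le\chi N^{2/3}\,V(\pi).$$
On a tree, summing the bounds of Theorem 2 gives the same with $N^{1/2}$. After rounding, which costs a factor of at most $e$, the first method is isolated with budget $O(\chi N\log N)$. The second is interactive with budget $O(\chi N^2\log N)$.

*Proof.* Let $\alpha$ be the exponent in question. In both cases $\hat V_c\le N^\alpha L_c$ for a value $L_c$ that a known policy of $\mathcal K_c$ attains or exceeds. For Theorem 1 this value is $\max\{W_c,M_c\}$.

Some color class carries at least a $1/\chi$ share of $\sum_cL_c$. Its cones are disjoint, so their policies can be executed together. All other rewards are nonnegative, which gives $V(\pi)\ge\sum_cL_c/\chi$. The budgets follow from Section 4.3. ∎

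## 6 Limits on Tightness

We now show that neither exponent can be lowered. Fix any network with at least one link, a horizon and a budget $s$. Choose a target $c$ with $N_c=N$. Write $n=n_c\ge2$, and let $\ell$ be the number of links with $\tau_e\ge1$. Set
$$K=n^2s+n,\qquad\rho=\lceil\log_2(12\ln K)\rceil,\qquad\Lambda=3072\ln K,$$
so that $2^{\rho+7}\le\Lambda$. Note that $\Lambda$ grows only logarithmically with the budget.

### 6.1 Menu Problems

In our hard instances, SPs outside the cone do nothing. Each SP $v$ in the cone has one agent, whose action set is a nonempty *menu* $X_v\subseteq[K]=\{1,\dots,K\}$ of *items*. The item selected at stage 0 is stored in the local state, and later actions have no effect.

Initial states are deterministic, and all coins are tossed in the first transition. Nothing can be observed before the items are selected. The instances therefore have the same values under full observability or free communication.

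Each local state contains a clock and a *flag*, initially 1. A link $e$ with $\tau_e\ge1$ is used as follows.

- If $e$ is *tested*, then during stages $1,\dots,\tau_e-2$ it carries a message that depends on the sender's item and on coins specific to $e$. The receiver stores the message and applies a test that depends on its own item.
- At stage $\tau_e-1$ it carries the sender's flag.

All other link bits are zero. An SP sets its flag to 0 permanently when one of its tests fails or it receives a zero flag. The only reward is the flag of $c$ after the last transition.

The flag of $v$ is final at stage $h-d(v,c)$. For $v\ne c$, this is exactly the stage at which it is sent along a shortest path to $c$. The reward is thus 1 if and only if all tests pass, and a selection of items has value
$$\prod_{e\text{ tested}}\Pr(\text{the test on }e\text{ passes}).\tag{6}$$

The tests use the following codes.

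**Lemma 3.** Let $k\ge1$, and let $x$ be uniform on the stated domain.

(a) There are functions $f_i,g_i:\{0,1\}^{2k+\rho}\to\{0,1\}^k$, for $i\in[K]$, such that whenever $i\ne j$ and $i'\ne j'$,
$$\Pr\big(f_i(x)=f_j(x)\text{ and }g_{i'}(x)=g_{j'}(x)\big)\le2^{1-2k}.$$

(b) There are functions $f_i:\{0,1\}^{k+\rho}\to\{0,1\}^k$, for $i\in[K]$, such that $\Pr(f_i(x)=f_j(x))\le2^{1-k}$ whenever $i\ne j$.

For each $x$, the values can be chosen linear over $\mathbb F_2$ in the binary expansion of $i$.

*Proof.* See Appendix A. ∎

### 6.2 Isolated Methods

We give each SP one correct item. The model of an SP will specify the correct items of its neighbors, yet contain no information about its own. A short summary then cannot be relied on to say whether that item is on the menu.

**Theorem 4.** For every isolated method with budget $s$, there is an instance with total reward in $[0,1]$ on which
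$$\hat V\ge1\qquad\text{and}\qquad V^*\le(\Lambda^\ell/N)^{2/3}.$$

*Proof.* Draw independent uniform *secrets* $j_v\in[K]$ for the SPs in the cone.

*The test.* A link $e$ from $v$ to $v'$ is tested if $k=k_e=\lfloor(\tau_e-\rho-3)/3\rfloor$ is at least 1. Fix codes from Lemma 3(a) for this link, independently of the secrets. Draw a uniformly random table
$$P_e:\{0,1\}^{2k+\rho}\times\{0,1\}^k\to\{0,1\},$$
independently of everything else, and define
$$P'_e(x,y)=P_e(x,y)\oplus\mathbf 1\big[y\ne f_{j_v}(x)\oplus g_{j_{v'}}(x)\big].$$

With item $i$, the sender draws $x$ uniformly and transmits
$$(x,\,y,\,P_e(x,y)),\qquad\text{where }y=f_i(x)\oplus g_{j_{v'}}(x).$$
This takes $3k+\rho+1\le\tau_e-2$ bits. With item $i'$, the receiver accepts $(x,y,b)$ if
$$b=P'_e(x,y)\qquad\text{and}\qquad y=f_{j_v}(x)\oplus g_{i'}(x).$$

The first condition holds exactly when $f_i(x)=f_{j_v}(x)$. Given this, the second holds exactly when $g_{i'}(x)=g_{j_{v'}}(x)$. The test therefore always passes if both ends select their secrets. If neither does, it passes with probability at most $2^{1-2k}$.

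*What an SP knows.* The model of $v$ is determined by its menu and its *context* $\theta_v$. The context consists of the secrets of the other SPs, the tables $P_e$ of its outgoing links, and the tables $P'_e$ of its incoming links.

No context contains both tables of a link. Conditioned on all secrets, the tables in $\theta_v$ are thus independent and uniform. It follows that $j_v$ is independent of $\theta_v$.

*What a summary reveals.* Fix $\theta_v$. Call an item *hidden* if two menus, one containing it and one not, have the same summary. Call it *exposed* otherwise.

If $S$ is the set of exposed items, then the summary determines $X_v\cap S$. This intersection takes at least $2^{|S|}-1$ values. Hence $2^{|S|}-1\le2^s$, which gives $|S|\le s$.

By independence, $j_v$ is exposed with probability at most $s/K$. Since $ns<K$, we can fix secrets and tables for which every $j_v$ is hidden.

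*Two instances.* For each $v$, choose menus $X_v^+\ni j_v$ and $X_v^-\not\ni j_v$ with the same summary. The instance with menus $X_v^+$ has value 1, so the method outputs $\hat V\ge1$ on it. It gives the same output on the instance with menus $X_v^-$.

In that second instance, no SP can select its secret. A tested link satisfies
$$2k_e-1\ge\tfrac23(\tau_e-\rho-5)-1\ge\tfrac23(\tau_e-\rho-7),$$
and an untested link has $\tau_e-\rho-7<0$. By (6),
$$V^*\le\prod_{e:\,\tau_e\ge1}2^{-\frac23(\tau_e-\rho-7)}\le(\Lambda^\ell/N)^{2/3},$$
which proves the theorem. ∎

The single $k$-bit word $y$ checks both ends of the link. About $3k$ link bits thus create a gap of about $2^{2k}$, which explains the exponent.

### 6.3 Interactive Methods

With interaction, the SPs can tell each other their secrets. What remains hard is deciding whether the menus have a common item. We use the standard counting argument for multiparty set disjointness [1, 14].

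**Theorem 5.** For every interactive method with budget $s$, there is an instance with total reward in $[0,1]$ on which
$$\hat V\ge1\qquad\text{and}\qquad V^*\le(\Lambda^\ell/N)^{1/2}.$$

*Proof.* Test a link if $k_e=\lfloor(\tau_e-\rho-2)/2\rfloor\ge1$, using the code of Lemma 3(b). With item $i$, the sender transmits $(x,f_i(x))$ for a uniform $x$. This takes $2k_e+\rho\le\tau_e-2$ bits. With item $i'$, the receiver accepts $(x,y)$ if $y=f_{i'}(x)$.

If all menus share an item, then $V^*=1$. Suppose instead that they are pairwise disjoint. A tested link has $k_e-1\ge(\tau_e-\rho-7)/2$, and an untested link has $\tau_e-\rho-7<0$. So (6) gives $V^*\le(\Lambda^\ell/N)^{1/2}$.

Give each SP of the cone one private item. Assign each of the other $m=n^2s$ items to exactly one of these SPs, in all $n^m$ ways. Suppose that the method outputs less than 1 on all the resulting instances.

Fix a final board, and let $Y_v$ be the union of the menus of $v$ over the instances that produce it. By induction over the written bits, taking each SP's menu from any one of these instances again produces that board. No item can therefore lie in every $Y_v$, since an instance of value 1 would then receive a bound below 1.

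Each of the $m$ items thus has at most $n-1$ possible owners, and the board arises from at most $(n-1)^m$ assignments. The number of boards is at least
$$\Big(\frac n{n-1}\Big)^{n^2s}\ge e^{ns}.$$
But only the $n$ models in the cone vary, and each of these SPs writes at most $s$ bits. There are at most $2^{ns}$ boards, a contradiction. ∎

The same proof applies if an all-knowing adviser proposes a certificate of $ns$ bits that determines the bound, and each SP checks it against its own model. Optimally chosen prices or search trees of that size are therefore subject to the same limit.

### 6.4 Costs, Compact Models and Overlap

The FireFightingGraph and Aloha benchmarks of [15] have nonpositive values. For such cost problems the EAF is $V(\pi)/\hat V$, and the trivial bound $\hat V=0$ has infinite EAF.

**Corollary 1.** If $N\ge4\Lambda^\ell$, every interactive method with budget $s$ for nonpositive rewards outputs $\hat V\ge0$ on some instance with $V^*\le-1/2$.

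*Proof.* Subtract 1 from the final reward throughout the proof of Theorem 5. ∎

The models in Theorem 4 can be larger than the budget. This is unavoidable, since an SP could otherwise report its whole model. Compact models are still hard for methods that use an SP solver as a black box.

A *solver call* names any real function of the profiles of a local policy. It returns the profiles of a maximizing policy, with ties broken by a fixed order on profiles. Section 4.3 uses only such calls.

**Corollary 2.** Theorem 4 also holds if the summary of each SP is the unrounded record of $s$ adaptive solver calls to that SP. The hard models can then be described by circuits of size polynomial in $N$ and $\log s$.

*Proof.* Fix a context and run the calls on the full menu $[K]$. For each answer, mark one item that produces it. Removing an unmarked item changes no answer.

At most $s$ items are marked. As before, we can fix secrets and tables such that no secret is marked. Take $X_v^+=[K]$ and $X_v^-=[K]\setminus\{j_v\}$. These models are specified by the secrets, the tables and the linear codes of Lemma 3, which have the stated size. ∎

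Bounded overlap does not remove the exponential gap either. On a directed line of more than $k$ SPs, with $k\le h$, allow one $s$-bit summary for every window of $k$ consecutive SPs. Place a sender and a receiver at distance $k$, and let the SPs between them relay bits. No window contains both, and each lies in at most $k$ windows. The proof of Theorem 4 applies with one link, $\tau_e=h-k+1$ and budget $ks$. It gives a factor of at least
$$\Big(\frac{2^{h-k+1}}{3072\ln(4ks+2)}\Big)^{2/3}.$$

## 7 Comparison of Methods

Combining the guarantees with the limits determines both exponents.

**Corollary 3.** Fix a network with at least one link and let $h\to\infty$. Suppose that rewards are nonnegative, $s\ge N^3$ and $\log s=N^{o(1)}$. The best factor of an isolated method is $N^{2/3+o(1)}$. If the network is a tree, the best factor of an interactive method is $N^{1/2+o(1)}$.

*Proof.* The numbers $\chi$, $n$ and $\ell$ are bounded, and $\Lambda=N^{o(1)}$. Apply Theorems 3, 4 and 5. ∎

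The network need not be fixed. Consider a line of at least $2h+1$ SPs with one link in each direction between neighbors. Here $N=2^{2h^2}$, $\ell=4h-2$ and $n=2h+1$. For $s\ge N^3$ with $\log\log s=o(h)$, the same theorems give best factors of
$$2^{(4/3+o(1))h^2}\ \text{(isolated)}\qquad\text{and}\qquad2^{(1+o(1))h^2}\ \text{(interactive)},$$
regardless of the length of the line.

For the smallest network we can also treat very small and very large summaries.

**Theorem 6.** Consider two SPs joined by one link, so that $N=2^h$. Let rewards be nonnegative and $h$ sufficiently large.

(a) If $s<N/2$, no interactive method has a finite factor.

(b) If each SP reports only the minimum and maximum of every profile entry, the best factor is $\Theta(N)$.

(c) If $N^3\le s\le2^N$, the best factor lies between
$$\Omega\big((N/\log s)^\alpha\big)\qquad\text{and}\qquad O\big((N\log N/\log s)^\alpha\big),$$
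where $\alpha=2/3$ for isolated methods and $\alpha=1/2$ for interactive ones.

*Proof.* See Appendix A. ∎

Probability intervals for link histories thus give exponent 1, and one more table of the same size lowers it to $2/3$. Lowering it by a further constant requires either interaction or summaries that are doubly exponential in the horizon.

## 8 Related Work

**Bounds from Sub-Problems.** The IO bounds, the locally-optimal value and the EAF are due to Oliehoek, Spaan and Witwicki [15], who evaluate tightness empirically. They build on influence-based abstraction [16] and heuristic influence search [20]. Lemma 1 is a product form in the same spirit, and is related to bilinear formulations of two-agent planning [17]. Theorem 6(b) concerns intervals for whole histories, and not the particular search heuristics of [15, 20].

**Guarantees under Additional Assumptions.** Congeduti, Mey and Oliehoek [8] bound the loss caused by an approximate influence when the other agents' policies are fixed. Qu et al. [18] prove decay of influence for localized policies under weak interactions. Our guarantees concern the joint optimum and place no condition on the strength of a link.

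**Square-Root Sketches.** Approximation within roughly the square root of the dimension is known for submodular and subadditive valuations [11, 2, 3, 7] and for spectral spanners [12]. Barvinok [4] gives a related trade-off between size and accuracy for polytopes. Inequality (5) is a version of this known phenomenon, and we do not claim the one-link exponent $1/2$ as a new geometric fact. Theorem 1 improves on sketching each SP separately by analyzing all the reports together. We know of no earlier source for the exponent $2/3$ in this problem, even for two sets of nonnegative vectors.

**Communication and Interaction.** Theorem 5 adapts disjointness arguments from streaming and combinatorial auctions [1, 14]. The ratio of dimension to the logarithm of the number of vectors also governs Chen's conditional running-time bounds for maximum inner product [6].

The closest precedent for Theorem 4 is the work of Dobzinski, Nisan and Oren [9]. They separate simultaneous from interactive auctions, and show that simultaneous protocols can beat sketching each valuation. The idea of hiding from a participant which part of its input matters comes from that literature. Letting each participant know only the others' secrets is the number-on-the-forehead arrangement [5]. What we add is the two-ended test, whose gap matches Theorem 1 in the exponent.

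## 9 Conclusions

We determined how much more realistic optimism can achieve in the worst case. For nonnegative rewards on a fixed network and the budgets of Corollary 3, separate analysis of the SPs has optimal exponent $2/3$. Entrywise bounds and one fairness constraint attain it. Interaction lowers the exponent to exactly $1/2$ on trees. For costs, these budgets do not suffice to improve on the trivial bound for every instance.

These results are asymptotic and do not contradict the small factors observed at short horizons in [15]. They show that a general guarantee of such factors requires structure beyond sparse links.

Two questions remain open. On networks with undirected cycles, we have shown only that the interactive exponent lies between $1/2$ and $2/3$. We also have not evaluated the fair optimistic bound on benchmarks. Taking its minimum with a local IO bound is always valid and preserves the guarantee of Theorem 3.

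## Appendix A: Proofs

**Proof of Lemma 3.** Identify each item with its binary expansion. For (a), draw independent uniform binary matrices $A_x$ and $B_x$ with $k$ rows, one pair for every $x$. Set $f_i(x)=A_xi$ and $g_i(x)=B_xi$ over $\mathbb F_2$.

Fix $i\ne j$ and $i'\ne j'$. Each $x$ satisfies both equalities with probability $2^{-2k}$, independently of the other $x$. The number of such $x$ is binomial with mean $2^\rho$. By the Chernoff bound, it exceeds twice its mean with probability at most $\exp(-2^\rho/3)\le K^{-4}$. There are fewer than $K^4$ choices of $(i,j,i',j')$, so some choice of matrices works for all of them.

For (b), use only the matrices $A_x$, on the smaller domain. The mean is again $2^\rho$, and the same union bound applies. ∎

**Proof of Theorem 6.** Let SP 1 be the sender and SP 2 the receiver. The link histories form the set $Z=\{0,1\}^h$, and $V_2(\pi)=\langle F_1,F_2\rangle$. SP 1 can compute $V_1^{LO}$ by itself, and $\chi=2$. By the argument of Theorem 3, a guarantee for $V_2^{LO}$ gives a global guarantee at the cost of a factor 2.

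For the negative results, SP 1 has no rewards. Its single agent observes nothing and selects at stage 0 from a finite family of distributions on $Z$. The SP then emits a sample from that distribution, using a seed in its initial state. SP 2 earns 1 if the history lies in a set $Y$.

*(a)* For nonempty $X\subseteq Z$, let the family consist of the point masses on $X$, and let $Y=Z\setminus X$. These $2^N-1$ instances have value 0. There are at most $2^{2s}\le2^{N-1}$ boards, so two distinct sets $X$ and $X'$ give the same board. Name them so that $X'\not\subseteq X$. The sender with $X'$ and the receiver with $Z\setminus X$ also produce this board, and that instance has value 1. The method therefore outputs at least 1 on an instance of value 0.

*(b)* The bound $\sum_zw_1(z)w_2(z)$ is valid and at most $NW_2$, which gives a factor $O(N)$.

Conversely, let $Y$ contain all histories except two, $z'$ and $z''$. Let the sender's family contain the point masses on $z'$ and on $z''$. For each $z\in Y$, let it also contain the distribution with mass $1/(N-2)$ on $z$ and the rest on $z'$. This instance has value $1/(N-2)$. Adding the uniform distribution on $Y$ raises the value to 1 and changes no entry's minimum or maximum. The factor is thus at least $N-2$.

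*(c)* The lower estimates are Theorems 4 and 5 with $n=2$ and $\ell=1$. For the upper estimates, fix an integer $1\le r\le N$. Each SP builds a list as follows.

For every $S\subseteq Z$ of size $r$, group the profiles by the vector
$$\big(\lfloor rF(z)/w(z)\rfloor\big)_{z\in S}.$$
There are at most $(r+1)^r$ groups. Choose a representative $F'$ of each. Let $\bar F$ be the average of $r$ profiles that attain $w(z)$, one for each $z\in S$. Every $F$ in the group of $F'$ satisfies
$$F(z)\le F'(z)+w(z)/r\le F'(z)+\bar F(z)\qquad(z\in S).$$

The list consists of the fair point and all vectors $(F'+\bar F)/2$. It lies in the convex hull of the profiles and contains $N^{O(r)}$ vectors. On any $r$ coordinates, every profile is at most twice some listed vector.

In the isolated case, let $L\le V_2^{LO}$ be the largest inner product between the two lists. Let $p(z)=F_1(z)F_2(z)$ for a pair of profiles attaining $V_2^{LO}$. The $r$ largest values of $p$ sum to at most $4L$, so every other value is at most $4L/r$. Since $M_2\le L$, inequality (3) gives
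$$V_2^{LO}\le4L+(4L/r)^{2/3}L^{1/3}N^{2/3}\le7(N/r)^{2/3}L.$$

In the interactive case, SP 2 computes the largest inner product $L$ between the list of SP 1 and all of its own profiles. The $r$ largest values of $p$ now sum to at most $2L$, and (4) gives
$$V_2^{LO}\le2L+(2L/r)^{1/2}(NL)^{1/2}\le4(N/r)^{1/2}L.$$

Rounding as in Section 4.3 costs a constant factor. Take $r=\lfloor\delta\log s/\log N\rfloor$, where the absolute constant $\delta>0$ is small enough for the lists to fit in $s$ bits. If this gives $r=0$, then $\log s=O(\log N)$ and Theorem 3 already yields the claim. ∎
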